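\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand\PP{\mathbb{P}}
\newcommand\EE{\mathbb{E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{The extremal roots of random Kac polynomials\\ through the maximum principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of a theorem of Butez on polynomials whose coefficients are i.i.d., almost surely non-zero, and have a finite logarithmic moment. The theorem bounds from below, uniformly in the degree, the probability of finding a root near the origin. It shows that the largest modulus of a root has an infinite $k$-th moment when $\PP(|a_0|\leq t)$ is at least of order $t^k$ as $t\to0$. It also gives the limits of the roots in the unit disk and of the two extremal moduli. Our proof uses the maximum modulus principle in place of Rouch\'e's theorem. The tail bound comes from a single inequality on a deterministic circle, where the constant coefficient separates from all the others.
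\end{abstract}

\section{Introduction}

Let $(a_j)_{j\geq0}$ be i.i.d.\ complex random variables with $\PP(a_0=0)=0$. For $n\geq1$, the Kac polynomial of degree $n$ is
\[ P_n(z)=\sum_{j=0}^n a_jz^j=a_0\prod_{k=1}^n\Bigl(1-\frac{z}{z_k^{(n)}}\Bigr). \]
Ibragimov and Zaporozhets \cite{IZ} showed that the empirical measure of the roots $z_k^{(n)}$ approaches the uniform measure on the unit circle exactly when $\EE\log(1+|a_0|)<\infty$. Such a result does not control the extremal moduli
\[ x_1^{(n)}=\min_k|z_k^{(n)}|\qquad\text{and}\qquad x_n^{(n)}=\max_k|z_k^{(n)}|. \]
Butez \cite{But} proved that their behavior depends on the law of the coefficients, and that the second one is heavy tailed for the usual continuous laws. The purpose of this note is to simplify his proof.

The limits are described by the series $P_\infty(z)=\sum_{j\geq0}a_jz^j$. Under the logarithmic moment condition, it converges almost surely in the open unit disk $D(0,1)$. We write $z_k^{(\infty)}$ for its zeros in this disk, repeated according to multiplicity, and $x_1^{(\infty)}$ for their smallest modulus. If there is no zero, we put $x_1^{(\infty)}=1$. Finally, $x^{(\infty)}=1/x_1^{(\infty)}$.

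\begin{theorem}[Main result, {\cite[Theorem 1.1]{But}}]\label{main}
Suppose that $\PP(a_0=0)=0$ and $\EE\log(1+|a_0|)<\infty$.
\begin{enumerate}
\item For every finite $n\geq1$, the variables $x_n^{(n)}$ and $1/x_1^{(n)}$ are equal in law.

\item There are positive constants $C_1$, $r$ and $A$, determined by the law of $|a_0|$, such that for all $1\leq n\leq\infty$ and all $0<t<C_1$,
\begin{equation}\label{key}
\PP\bigl(x_1^{(n)}\leq t\bigr)\geq A\,\PP\Bigl(|a_0|\leq\frac{rt}{2}\Bigr).
\end{equation}

\item Let $k\geq0$ and $a,\delta>0$ be such that $\PP(|a_0|\leq t)\geq at^k$ for $0<t<\delta$. Then $\EE\bigl((x_n^{(n)})^k\bigr)=\infty$ for every finite $n\geq1$, and $\EE\bigl((x^{(\infty)})^k\bigr)=\infty$.

\item Almost surely, for every continuous function $f$ with compact support in $D(0,1)$, extended by zero outside the disk,
\[ \sum_kf(z_k^{(n)})\xrightarrow[n\to\infty]{}\sum_kf(z_k^{(\infty)}). \]

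\item As $n\to\infty$, we have $x_1^{(n)}\to x_1^{(\infty)}$ almost surely and $x_n^{(n)}\to x^{(\infty)}$ in law.
\end{enumerate}
\end{theorem}

\noindent
The statement in \cite{But} also requires $|a_0|$ to be non-deterministic, which we do not need. It does not discuss the possibility that $P_\infty$ has no zero. We do not claim that a zero exists, and we prove point (5) in both cases. In point (3), the case $k=0$ is empty because $a_0$ has no atom at $0$.

Most of the work in \cite{But} goes into point (2). There, Rouch\'e's theorem compares $P_n$ with $a_0+a_1z$ on the circle of random radius $2|a_0|/|a_1|$. Since this radius involves $a_0$, the resulting condition mixes $a_0$ with the other coefficients. It is untangled by a geometric majorant for the $a_j$, truncations of this majorant and of $a_1$, and a chain of inclusions between events. We work instead on the circle $|z|=t$, and only check that $|P_n|$ is larger there than at the center. For this it is enough that $a_0$ be small and that one fixed event, independent of $a_0$, occur. So \eqref{key} appears directly as a product, and none of the intermediate steps is needed. The same comparison between a circle and its center gives points (4) and (5), once Vi\`ete's formulas have dealt with the zero-free case. We use neither Rouch\'e's theorem, nor Hurwitz's theorem, nor the argument principle.

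The deterministic ingredients are classical. Locating a root by means of a dominant monomial is the idea of Pellet's theorem. Lemma \ref{min}, and the induction that derives the convergence of zeros from it, follow the treatment of Hurwitz's theorem in Remmert's book \cite[Chapter 8]{Rem}. The use of a coefficient of index close to $n$ in point (5) is a variant of an argument of Szeg\H{o}, in the form given by Fern\'andez \cite[Sections 3--5]{Fer}. Point (1) is proved as in \cite{But}. Our contribution is the separation of $a_0$ in point (2) and the reduction of the whole theorem to these elementary facts.

Let us mention the other approaches known to us. A proof by Jensen's formula is alluded to in \cite{But}, without details. Butez and Garc\'ia-Zelada \cite{BGZ} extend the convergence results to other models of random polynomials, and refer to \cite{But} for the heavy tail. For standard complex Gaussian coefficients, the work of Peres and Vir\'ag \cite{PV} gives $\PP(x^{(\infty)}\leq s)=\prod_{j\geq1}(1-s^{-2j})$ for $s>1$. In that special case, Barhoumi-Andr\'eani \cite{BA} obtains the convergence in law of $x_n^{(n)}$ from the correlation functions of the roots.

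\section{Proofs of the results}

We detect zeros with the following form of the maximum modulus principle.

\begin{lemma}\label{min}
Let $g$ be holomorphic near the closed disk $\overline D(w,s)$. If $|g(z)|>|g(w)|$ for all $z$ with $|z-w|=s$, then $g$ vanishes somewhere in $D(w,s)$.
\end{lemma}

\begin{proof}
Otherwise $1/g$ is holomorphic near $\overline D(w,s)$, and its modulus is larger at the center than anywhere on the boundary. This contradicts the maximum principle.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For every $\varepsilon>0$,
\[ \sum_{j\geq1}\PP\bigl(\log(1+|a_j|)>\varepsilon j\bigr)\leq\varepsilon^{-1}\EE\log(1+|a_0|)<\infty, \]
so $\limsup_j|a_j|^{1/j}\leq1$ almost surely by the Borel--Cantelli lemma. After discarding a null set, we may assume that no $a_j$ vanishes and that the series $P_\infty$ converges absolutely and locally uniformly in $D(0,1)$.

\paragraph{Proof of 1.}
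Reversing the order of $a_0,\dots,a_n$ preserves their joint law. It turns $P_n(z)$ into $z^nP_n(1/z)$, whose roots are the $1/z_k^{(n)}$.

\paragraph{Proof of 2.}
For $0<r<1$, consider the event
\[ E_r=\Bigl\{|a_1|>r+\sum_{j\geq2}|a_j|r^{j-1}\Bigr\}. \]
The right-hand side of this inequality tends to $0$ with $r$, and $|a_1|>0$, so $\PP(E_r)\to1$ as $r\to0$. Fix $r$ with $A:=\PP(E_r)>0$ and put $C_1=r$. These constants involve only the law of $|a_0|$.

Let $0<t<r$ and $1\leq n\leq\infty$. If $E_r$ occurs and $|a_0|\leq rt/2$, then on the circle $|z|=t$,
\[ |P_n(z)|\geq t\Bigl(|a_1|-\sum_{j\geq2}|a_j|t^{j-1}\Bigr)-|a_0|>rt-|a_0|\geq|a_0|=|P_n(0)|, \]
and Lemma \ref{min} gives $x_1^{(n)}<t$. As $E_r$ is independent of $a_0$, this proves \eqref{key}.

\paragraph{Proof of 3.}
Let $X$ be $x_n^{(n)}$ or $x^{(\infty)}$. By points (1) and (2), for all small $t>0$,
\[ \EE\bigl(X^k\mathbf 1_{X\geq1/t}\bigr)\geq t^{-k}\,\PP(X\geq1/t)\geq Aa\,(r/2)^k. \]
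If $X^k$ were integrable, the left-hand side would tend to $0$ with $t$.

\paragraph{Proof of 4.}
Let $g_n\to g$ be any locally uniformly convergent sequence of holomorphic functions on $D(0,1)$, with $g\not\equiv0$. We record two facts.
\begin{itemize}
\item[(a)] \emph{If $g$ has no zero in a compact set, then neither has $g_n$ for large $n$.} Indeed, $|g|$ has a positive minimum on this set.
\item[(b)] \emph{If $g(w)=0$, then $g_n$ has, for large $n$, a zero $w_n$ such that $w_n\to w$.} Indeed, zeros are isolated, so $\min_{|z-w|=s}|g(z)|>|g(w)|$ for every small $s>0$. This strict inequality passes to $g_n$ for large $n$, and then $g_n$ vanishes in $D(w,s)$ by Lemma \ref{min}. Take for $w_n$ a zero of $g_n$ nearest to $w$.
\end{itemize}
Write $S(g)$ for the sum of the values of $f$ at the zeros of $g$, with multiplicity. We show that $S(g_n)\to S(g)$ for all such sequences, by induction on the number $N$ of zeros of $g$ in the support of $f$, again with multiplicity. The case $N=0$ is (a). If $N\geq1$, let $w$ be one of these zeros and take $w_n$ as in (b). The holomorphic functions $h_n(z)=g_n(z)/(z-w_n)$ converge to $h(z)=g(z)/(z-w)$ uniformly on each circle $|z|=\rho$ with $|w|<\rho<1$. By the maximum principle, they also converge uniformly inside it. Since $h$ has $N-1$ zeros in the support of $f$,
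\[ S(g_n)=f(w_n)+S(h_n)\longrightarrow f(w)+S(h)=S(g). \]
Point (4) is the case $g_n=P_n$, $g=P_\infty$.

\paragraph{Proof of 5.}
Fact (a), applied to the disks $\overline D(0,\rho)$ with $\rho<x_1^{(\infty)}$, gives $\liminf x_1^{(n)}\geq x_1^{(\infty)}$. If $P_\infty$ has a zero, fact (b), applied to a zero of least modulus, gives $\limsup x_1^{(n)}\leq x_1^{(\infty)}$.

For the zero-free case, it suffices to check that $\limsup x_1^{(n)}\leq1$ almost surely. Expanding the product form of $P_n$ gives
\begin{equation}\label{viete}
|a_j|\,\bigl(x_1^{(n)}\bigr)^j\leq\binom nj|a_0|\leq n^{n-j}|a_0|\qquad(1\leq j\leq n).
\end{equation}
Choose $c>0$ with $p=\PP(|a_0|\leq c)<1$. Since $\sum_np^{\sqrt n}<\infty$, the Borel--Cantelli lemma provides, almost surely and for all large $n$, an index $j_n\in[n-\sqrt n,n]$ with $|a_{j_n}|>c$. Hence $x_1^{(n)}\leq\bigl(n^{\sqrt n}|a_0|/c\bigr)^{1/j_n}$, and this bound tends to $1$.

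Thus $x_1^{(n)}\to x_1^{(\infty)}$ almost surely. The limit is positive because $a_0\neq0$, so $1/x_1^{(n)}\to x^{(\infty)}$ almost surely. Point (1) turns this into the convergence in law of $x_n^{(n)}$.
\end{proof}

\section{Comments.}

The proof of point (2) shows that $A$ can be taken as close to $1$ as we wish, at the cost of a smaller $r=C_1$. When the coefficients are real, the same event forces $P_n(t)$ and $P_n(-t)$ to have opposite signs, so $P_n$ then has a real root in $(-t,t)$.

For a fixed finite degree, the moments can be studied with no complex analysis at all. We have
\[ \frac{|a_1|}{n|a_0|}\leq\frac1{x_1^{(n)}}\leq1+\frac{|a_1|+\dots+|a_n|}{|a_0|}. \]
The first inequality is Vi\`ete's bound \eqref{viete} for $j=1$. The second is a form of Cauchy's bound: a root $z$ with $|z|\leq1$ satisfies $|a_0|\leq|z|(|a_1|+\dots+|a_n|)$. By independence and point (1), it follows that for $k>0$ and $1\leq n<\infty$,
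\[ \EE\bigl((x_n^{(n)})^k\bigr)<\infty\quad\Longleftrightarrow\quad\EE\bigl(|a_0|^k\bigr)<\infty\ \text{ and }\ \EE\bigl(|a_0|^{-k}\bigr)<\infty. \]
This uses only the assumption $\PP(a_0=0)=0$. The constants in these bounds deteriorate with $n$, however, so they give neither \eqref{key} nor information on $x^{(\infty)}$.

\begin{thebibliography}{BGZ18}

\bibitem[BA17]{BA}
Yacine Barhoumi-Andr\'eani.
\newblock Extreme value statistics for the roots of a complex Kac polynomial.
\newblock arXiv:1706.07516, 2017.

\bibitem[BGZ18]{BGZ}
Rapha\"el Butez and David Garc\'ia-Zelada.
\newblock Extremal particles of two-dimensional Coulomb gases and random polynomials on a positive background.
\newblock arXiv:1811.12225, 2018.

\bibitem[But18]{But}
Rapha\"el Butez.
\newblock The largest root of random Kac polynomials is heavy tailed.
\newblock {\em Electronic Communications in Probability}, 23, no.~20, 1--9, 2018.
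\newblock Our references are to the version arXiv:1704.02761.

\bibitem[Fer15]{Fer}
Jos\'e L. Fern\'andez.
\newblock Zeros of sections of power series: deterministic and random.
\newblock arXiv:1507.02843, 2015.

\bibitem[IZ13]{IZ}
Ildar Ibragimov and Dmitry Zaporozhets.
\newblock On distribution of zeros of random polynomials in complex plane.
\newblock In {\em Prokhorov and Contemporary Probability Theory}, pages 303--323. Springer, 2013.

\bibitem[PV05]{PV}
Yuval Peres and B\'alint Vir\'ag.
\newblock Zeros of the i.i.d.\ Gaussian power series: a conformally invariant determinantal process.
\newblock {\em Acta Mathematica}, 194(1):1--35, 2005.

\bibitem[Rem91]{Rem}
Reinhold Remmert.
\newblock {\em Theory of Complex Functions}, volume 122 of {\em Graduate Texts in Mathematics}.
\newblock Springer, 1991.

\end{thebibliography}

\end{document}
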